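# MINIMAX RATES AND EFFICIENT ESTIMATION IN CENSORED REGRESSION WITH MANY COVARIATES

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the estimation of one coefficient in the right-censored linear model with $n$ observations, $p\le n$ covariates and no sparsity. The laws of the errors, covariates and censoring variables are unknown. Suppose that the error density has Hölder smoothness $s\ge1$, and that the covariate-weighted densities of the residual censoring time have smoothness $r\ge1$. Under moment and nondegeneracy conditions, we show that the minimax error is
$$n^{-1/2}+(p/n)^{(s+r+1)/2},$$
up to a factor $n^{o(1)}$ in the second term. The critical dimension for root-$n$ estimation therefore has exponent $(s+r)/(s+r+1)$. The upper bound is attained in polynomial time without knowledge of $s$ or $r$. It also holds for $0\le r<1$, where $r=0$ means that no smoothness of the censoring is assumed, but we have no matching lower bound in that range. For all $r\ge0$, if $s>1$ and the error density has finite Fisher information, the classical semiparametric variance bound is attained when $p\le n^\alpha$ with $\alpha<(s+r)/(s+r+1)$.

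*Key Words and Phrases:* Censored regression, increasing dimension, minimax rates, stochastic integrals, bias reduction, semiparametric efficiency.

## 1. INTRODUCTION

Let
$$y_i=\beta^Tx_i+\varepsilon_i\qquad(i=1,\dots,n),\tag{1.1}$$
where $x_i\in\mathbb R^p$ and the intercept is absorbed in $\varepsilon_i$. We observe $x_i$, $z_i=y_i\wedge t_i$ and $\delta_i=1\{y_i\le t_i\}$. The triples $(x_i,t_i,\varepsilon_i)$ are i.i.d., and $\varepsilon_i$ is independent of $(x_i,t_i)$. The censoring variable $t_i$ may depend on $x_i$. We drop the index for a generic observation, and put $e(b)=z-b^Tx$ and $e=e(\beta)$.

Denote the density, survival function and hazard of the errors by $f$, $S$ and $\lambda=f/S$. Define
$$G(u|x)=P(t-\beta^Tx\ge u\mid x),\qquad H(u|x)=S(u)G(u|x),\qquad H(u)=EH(u|x),$$
$$\bar x(u)=\frac{E[xH(u|x)]}{H(u)},\qquad V(u)=E[(x-\bar x(u))(x-\bar x(u))^TH(u|x)],$$
with $V(u)=0$ if $H(u)=0$. For fixed $p$, a linear rank estimator with limiting weight $W$ has influence function $-A^{-1}\psi$, where
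$$\psi=\delta W(e)\{x-\bar x(e)\}-\int_{-\infty}^eW(u)\{x-\bar x(u)\}\lambda(u)\,du,\tag{1.2}$$
$$A=\int W\lambda'V\,du,\qquad E\psi=0,\qquad E\psi\psi^T=\Gamma=\int W^2\lambda V\,du.\tag{1.3}$$
The weight $W=\lambda'/\lambda$ yields the semiparametric information (cf. [13], [14])
$$J=\int(\lambda'/\lambda)^2\lambda V\,du.\tag{1.4}$$

Lai and Ying [9] analyzed rank and Buckley–James estimators for $p=1$ through stochastic integrals of empirical-type processes. They imposed one smoothness condition on $f$ and another on the law of $t-bx$. The theory for fixed $p$ was developed further in [10], [13], [19], [20], and efficient procedures are given in [4], [21]. In this theory, additional smoothness does not change the rate $n^{-1/2}$.

We ask how large $p$ can be before these conclusions fail. Without censoring, least squares estimates each coefficient at rate $n^{-1/2}$ for $p\le n/2$, for instance when the covariates are standard normal and the errors have finite variance. For a class of rank estimators that includes one for censored durations, Fan, Han, Li and Zhou [6] obtained normal approximations under conditions stronger than $p^2/n\to0$. Lin, Su, Mou, Ding and Wainwright [11] showed that the jackknife allows $p$ nearly as large as $n^{2/3}$ for smooth estimating equations. Their smoothness assumptions exclude rank statistics.

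We show that the answer for (1.1) is governed by the *sum* of the two degrees of smoothness. Write $\|\phi\|_{(s)}$ for the Hölder norm of order $s$ on the line. For integer $s$ this requires the derivative of order $s-1$ to be Lipschitz. For $s\ge1$, $r\ge0$ and $B\ge1$, let $\mathcal P=\mathcal P_p(s,r,B)$ be the class of models satisfying the following conditions.

**(A1)** $|\beta|\le B$, and $E\exp(|v^Tx|/B)\le2$ for every unit vector $v$.

**(A2)** $\|f\|_{(s)}\le B$, $f\ge1/B$ on $[0,3]$, and $P(\varepsilon\le-u)\le B/u$ for $u>0$.

**(A3)** $E[(x_1-x_2)(x_1-x_2)^TG(2|x_1)G(2|x_2)]\succeq B^{-1}\mathrm{Id}$.

**(A4)** If $r>0$, then $\|E[(v_0+v^Tx)G(\cdot|x)]\|_{(r+1)}\le B$ whenever $v_0^2+|v|^2\le1$. If $r=0$, nothing is required.

The interval $[0,3]$ only fixes location and scale. Condition (A3) says that the covariates are nondegenerate among subjects with enough follow-up.

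Condition (A4) holds, for suitable $B$, if the conditional densities of $t$ have bounded Hölder norms of order $r$. It concerns only averages over $x$, however. For example, it holds for every $r$ if $x$ is standard normal, $|\beta|$ is bounded away from zero, and $t$ is independent of $x$ with any distribution.

Throughout, let
$$k=s+r+1.$$
Our main result, Theorem 4, states that for $s,r\ge1$ and large $B$ the minimax error for one coefficient is
$$n^{-1/2}+n^{o(1)}(p/n)^{k/2}.\tag{1.5}$$
Theorem 2 shows that the variance $J^{-1}$ is attained for $p\le n^\alpha$, $\alpha<1-1/k$, provided that $s>1$ and the Fisher information is finite. In particular, for normal, logistic or extreme value errors, whose form need not be known, efficient estimation is possible under (A1)–(A3) for every $\alpha<1$. No smoothness of the censoring is needed for this.

The exponent arises as follows. If $\bar x$ and $\lambda$ in (1.2) are replaced by approximations $\bar x^\circ$ and $\lambda^\circ$, the mean becomes
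$$\int W(\bar x-\bar x^\circ)(\lambda-\lambda^\circ)H\,du.\tag{1.6}$$
Estimated residuals are accurate to order $(p/n)^{1/2}$. At that resolution the two approximation errors have orders $(p/n)^{(r+1)/2}$ and $(p/n)^{s/2}$. We prove that all other bias can be removed, and that for $s,r\ge1$ a bias of this size cannot.

Section 2 replaces the rank integral by a smooth estimating function whose bias has the form (1.6). Spline hazards were used for fixed $p$ by Ding and Nan [4]. Section 3 approximates the solution by a polynomial in population means and estimates this polynomial without bias. This adapts the Taylor expansion method for smooth functionals; see Nemirovski [12], Robins et al. [15], Koltchinskii and Li [8], and Chang and Kuchibhotla [2]. Section 4 treats efficiency.

Section 5 proves the lower bound. It uses correlated perturbations of two nuisance functions, as in [16]. It also hides a periodic signal along an unknown Gaussian direction, an idea used for computational purposes in [1]. Our bound applies to all estimators.

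## 2. SPLINE APPROXIMATION OF THE RANK INTEGRALS

Fix $0<\nu<1/12$, assume that $p\le n^{1-4\nu}$, and put
$$m=\lceil1/\nu\rceil,\qquad p_*=p\vee n^{1/3},\qquad\sigma=(p_*/n)^{1/2},\qquad\omega=n^{-\nu}/\sigma.\tag{2.1}$$
Then $n^\nu\le\omega\le p_*$ and $\omega^{-2}\le\sigma$. In proving upper bounds we may assume $s\le m$ and $r+1\le m$. Indeed, lowering either index to $m$ leaves $\omega^{-k}\le1/n$, which is negligible.

Call an interval $I\subset[-L,L]$ and two functions $\chi,W$ supported in $I$ an *$L$-admissible triple* if:

- $\chi$ and $W$ have continuous derivatives of orders $0,\dots,m+1$, all bounded by $L$;
- $\chi=1$ within distance $1/L$ of the support of $W$;
- $H(\sup I+1/L)\ge1/L$;
- $A\succeq L^{-1}\mathrm{Id}$.

The positive constants $c,C$ depend only on $s,r,B,\nu,L$, and $n$ is large. Norms of matrices and multilinear maps are operator norms.

**LEMMA 1.** *There is a triple, depending only on $B$, that is $L$-admissible for every member of $\mathcal P$, with $L=L(B,\nu)$.*

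**Proof.** Since $v^TV(u)v=\min_aE[(v^Tx-a)^2H(u|x)]$, the matrix $V(u)$ is nonincreasing, and $\|V(u)\|\le CS(u)$. Also
$$2H(u)V(u)=E[(x_1-x_2)(x_1-x_2)^TH(u|x_1)H(u|x_2)].$$
Thus (A1)–(A3) give $V(2)\succeq c\,\mathrm{Id}$ and $H(2)\ge c$.

Take a smooth $W$ that rises from 0 to 1 on $[-L_0-1,-L_0]$ with slope at most 2, equals 1 on $[-L_0,0]$, and decreases to 0 on $[0,1]$. Integration by parts gives
$$A=-\int\lambda W'V\,du-\int\lambda W\,dV\succeq B^{-1}V(2)-CP(\varepsilon\le-L_0)\,\mathrm{Id},$$
with $C$ depending only on $B$. Choose $L_0$ large. Then take $I=[-L_0-2,3/2]$ and a smooth cutoff $\chi$. $\square$

Fix an admissible triple. Consider the B-splines of degree $m+2$ with knots in $\omega^{-1}\mathbb Z$, normalized to sum to one. Keep those whose supports meet $I$, multiply them by $\omega^{1/2}$, and collect them in a vector $N(u)$. Its dimension is at most $C\omega$. Write $N_a=a^TN$.

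We use the following standard properties (cf. [17]). For $0\le i\le m+1$,
$$\|N_a\|_2\asymp|a|,\qquad\|N_a^{(i)}\|_2\le C\omega^i|a|,\qquad\|N_a^{(i)}\|_\infty\le C\omega^{i+1/2}|a|.\tag{2.2}$$
Each differentiation multiplies the supremum norm of a spline by at most $C\omega$. If $\phi$ is supported in $I$ and $1\le\kappa\le m$, then some $a$ satisfies
$$\|\phi-N_a\|_\infty+\omega^{-1}\|\phi'-N_a'\|_\infty\le C\omega^{-\kappa}\|\phi\|_{(\kappa)}.\tag{2.3}$$

For a unit vector $v$, put $\phi_v=Wv^T\bar x$. Since $\bar x=E[xG(\cdot|x)]/EG(\cdot|x)$ and $G(\cdot|x)$ is monotone, $\phi_v$ has supremum and total variation at most $C$. Let $N_{d(v)}$ be its Schoenberg approximation, whose B-spline coefficients are the values of $\phi_v$ at the centers of the supports. Then $d(v)$ extends linearly in $v$, and
$$|d(v)|+\|N_{d(v)}'\|_1\le C,\qquad\|\phi_v-N_{d(v)}\|_1+\|\phi_v-N_{d(v)}\|_2^2\le C/\omega.\tag{2.4}$$

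We now define an estimating function $\xi(\theta)$ for the joint parameter $\theta=(b,a)$, which has dimension at most $Cp_*$. For $\zeta=(v,d)$, let $g(u)=W(u)v^Tx+N_d(u)$ and
$$\zeta^T\xi(\theta)=\delta\,(\chi g)(e(b))-\int_{-\infty}^{e(b)}g(u)N_a(u)\,du.\tag{2.5}$$
Put $\Psi(\theta)=E\xi(\theta)$ and $w=(b-\beta)^Tx$. Conditioning on $x$ gives
$$\zeta^T\Psi(\theta)=E\int g(u-w)\,\{\chi(u-w)f(u)-N_a(u-w)S(u)\}\,G(u|x)\,du.\tag{2.6}$$
Let $\lambda^\circ=N_{a^\circ}$ be the projection of $\chi\lambda$ on the spline space in $L^2(H\,du)$, and let $\theta^\circ=(\beta,a^\circ)$.

**LEMMA 2.** *The spline coordinates of $\Psi(\theta^\circ)$ vanish, and*
$$\|\lambda^\circ-\chi\lambda\|_\infty+\omega^{-1}\|(\lambda^\circ-\chi\lambda)'\|_\infty\le C\omega^{-s},\qquad|\Psi(\theta^\circ)|\le C\omega^{-k}.\tag{2.7}$$

**Proof.** The first assertion is the definition of the projection. The matrix $K=\int NN^TH\,du$ has bounded bandwidth and eigenvalues in $[c,C]$. The entries of its inverse therefore decay geometrically away from the diagonal, with constants depending only on these bounds [3]. Hence the projection is bounded in the supremum norm.

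Since $S\ge1/L$ on $I$, we have $\|\chi\lambda\|_{(s)}\le C$. Comparing $\lambda^\circ$ with the spline in (2.3) proves the first inequality in (2.7).

By orthogonality, for every $d$,
$$(v,0)^T\Psi(\theta^\circ)=\int(\phi_v-N_d)(\chi\lambda-\lambda^\circ)H\,du.$$
We can choose $d$ with $\|\phi_v-N_d\|_1\le C\omega^{-r-1}$. This follows from (A4) and (2.3) if $r>0$, and from (2.4) if $r=0$. $\square$

The next lemma shows that the derivatives of $\Psi$ gain one factor of $\omega$ over the bounds for $\xi$. This gain is what allows $\omega$ to be almost as large as $1/\sigma$.

**LEMMA 3.** *Suppose that $|\theta-\theta^\circ|\le1/\omega$. For unit vectors $\zeta,\eta_1,\dots,\eta_l$,*
$$\|\Psi^{(l)}(\theta)\|\le C\omega^{l-1}\qquad(1\le l\le m+1),\tag{2.8}$$
$$E\{\zeta^T\xi^{(l)}(\theta)[\eta_1,\dots,\eta_l]\}^2\le C\omega^{2l}\qquad(0\le l\le m),\tag{2.9}$$
$$\|\xi'(\theta)\|\le C\omega(p_*+|x|^2).\tag{2.10}$$

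**Proof.** By (2.2) and (2.7),
$$\|N_a^{(i)}\|_\infty\le C\omega^i\quad(i\ge0),\qquad\|N_a^{(i)}\|_2\le C\omega^{i-1}\quad(i\ge1).$$
We also have
$$\|g^{(i)}\|_2+\omega^{-1/2}\|g^{(i)}\|_\infty\le C\omega^i(1+|v^Tx|).$$
A derivative in a $b$-direction $h$ produces a factor $h^Tx$. Products of such factors have bounded moments by (A1). Since $\xi$ is affine in $a$, at most one derivative in $a$ need be considered.

Differentiate (2.6) under the integral sign. The functions $f$, $S$ and $G$ are not differentiated. Since $f$ and $S$ are Lipschitz, the expression in braces has $L^2$ norm at most
$$\|\chi\lambda-N_a\|_2+C|w|\le C(\omega^{-1}+|w|),$$
and $(Ew^2)^{1/2}\le C/\omega$. So the term in which all $l$ derivatives fall on $g$ is $O(\omega^{l-1})$. If $i\ge1$ derivatives in $b$ fall on the braces, the Cauchy–Schwarz inequality gives $C\omega^{l-i}\omega^{i-1}$. A derivative in $a$ replaces the braces by $-N_{a_1}(u-w)S(u)$ with $|a_1|\le1$, and the other $l-1$ derivatives then cost $C\omega^{l-1}$. This proves (2.8).

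Given $x$, the subdensity of $e(b)$ on $\{\delta=1\}$ is at most $B$. The derivatives of the first term in (2.5) are therefore controlled by $\|(\chi g)^{(l)}\|_2\le C\omega^l(1+|v^Tx|)$. Differentiating the integral gives $(gN_a)^{(l-1)}(e(b))$ or $(gN_{a_1})^{(l-2)}(e(b))$, where order $-1$ denotes the integral itself. Both are bounded by $C\omega^l(1+|v^Tx|)$. This proves (2.9).

Finally, the supremum bounds give $\|\xi'\|\le C(1+|x|)(|x|+\omega^{3/2})$. As $\omega\le p_*$, this implies (2.10). $\square$

**LEMMA 4.** *The matrix $\Psi'(\theta^\circ)$ has an inverse of norm at most $C$. For every unit vector $v$,*
$$E\{(v,0)^T\Psi'(\theta^\circ)^{-1}\xi(\theta^\circ)-v^TA^{-1}\psi\}^2\le C/\omega.\tag{2.11}$$

**Proof.** For a unit direction $\eta=(h,a_1)$, (2.6) gives
$$\zeta^T\Psi'(\theta^\circ)\eta=E\int\Big[-h^Tx\,g'(\chi\lambda-\lambda^\circ)+g\{h^Tx((\lambda^\circ)'-\chi'\lambda)-N_{a_1}\}\Big]H(u|x)\,du.$$
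Take $\zeta=\zeta(v)=(v,-d(v))$. The first term is $O(1/\omega)$ by (2.4) and (2.7), and $g\chi'=0$. By (2.4), we may replace $g$ in the other terms by $Wv^T(x-\bar x)$, with error $O(\omega^{-1/2})$. The term containing $N_{a_1}$ then vanishes, and there remains
$$\int W(\lambda^\circ)'v^TVh\,du=v^TAh+O(1/\omega).$$
The last equality follows by parts, because $Wv^TVh$ has total variation at most $C$.

Define $U(v,d)=(v,d-d(v))$. Both $U$ and $U^{-1}$ have bounded norm, and we have shown that
$$U^T\Psi'(\theta^\circ)=\begin{pmatrix}A&0\\ K_1&-K\end{pmatrix}+O(\omega^{-1/2}),$$
where $\|K_1\|\le C$ by (2.8). This proves the bound on the inverse. It also gives
$$(v,0)^T\Psi'(\theta^\circ)^{-1}=\zeta(A^{-1}v)^T+O(\omega^{-1/2}).$$
Next,
$$\zeta(v)^T\xi(\theta^\circ)-v^T\psi=\delta(\phi_v-N_{d(v)})(e)-\int_{-\infty}^e\{(\phi_v-N_{d(v)})\lambda^\circ+Wv^T(x-\bar x)(\lambda^\circ-\lambda)\}\,du.$$
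Its second moment is $O(1/\omega)$ by (2.4) and (2.7). Together with (2.9) for $l=0$, these two displays prove (2.11). $\square$

## 3. BIAS-CORRECTED SOLUTION OF THE ESTIMATING EQUATION

Put
$$n_1=\lfloor n/\log n\rfloor,\qquad\sigma_1=\sigma\log^2n,\qquad\rho=\omega\sigma_1=n^{-\nu}\log^2n.$$
A *block* is a set of $n_1$ observations not used before. We begin with three preliminary estimates.

First, for a pair of observations, let
$$\chi_{12}(b)=\delta_11\{e_1(b)<e_2(b)\}-\delta_21\{e_2(b)<e_1(b)\}.$$
This is Gehan's comparison, whose monotonicity was used in [7]. Start at $b=0$ and go through $n_1$ disjoint pairs. At each step, subtract $n_1^{-1}(\log n)^2(x_1-x_2)\chi_{12}(b)$ and project on $\{|b|\le B\}$. Call the result $\tilde b$.

Second, on a new block, set the spline coordinates of the average of $\xi(\tilde b,a)$ equal to zero. Let $\tilde a$ solve these linear equations, and put $\tilde\theta=(\tilde b,\tilde a)$.

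Third, let $M$ be the inverse of the average of $\xi'(\tilde\theta)$ over another block. The inverse of a singular matrix is taken to be zero.

**LEMMA 5.** *With probability tending to one, uniformly over $\mathcal P$ and the $L$-admissible triples,*
$$|\tilde\theta-\theta^\circ|\le C\sigma_1,\qquad\|M-\Psi'(\theta^\circ)^{-1}\|+\|\mathrm{Id}-M\Psi'(\tilde\theta)\|\le C\rho.\tag{3.1}$$
*The first bound does not involve $W$ or the condition on $A$.*

**Proof.** Let $h=b-\beta$ and $w=h^T(x_1-x_2)$. The variable $\chi_{12}(b)$ is nondecreasing in $w$. Also $E[\chi_{12}(\beta)\mid x_1,x_2]=0$, since both of its terms have conditional mean $\int fSG(\cdot|x_1)G(\cdot|x_2)\,du$.

Consider the event that both residual censoring times are at least 2, both errors lie in $[0,2]$, and $\varepsilon_1-\varepsilon_2$ lies between 0 and $w$. Restricting the nonnegative variable $w\{\chi_{12}(b)-\chi_{12}(\beta)\}$ to this event gives
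$$E[w\chi_{12}(b)]\ge cE[G(2|x_1)G(2|x_2)|w|(|w|\wedge1)]\ge c|h|^2\qquad(|h|\le2B).$$
For the last inequality, truncate $|w|/|h|$ at a large constant and use (A1) and (A3).

With step size $\gamma=n_1^{-1}\log^2n$, the successive errors thus satisfy
$$E|h_{j+1}|^2\le(1-2c\gamma)E|h_j|^2+C\gamma^2p.$$
Hence $E|\tilde b-\beta|^2\le C\sigma^2\log^3n$, and $|\tilde b-\beta|\le\sigma_1$ with probability tending to one.

The equations for $\tilde a$ have matrix $\hat K=\int NN^T\hat H\,du$, where $\hat H$ is the empirical survival function of the residuals $e_i(\tilde b)$. By (A1), $\max_i|e_i(\tilde b)-e_i|\to0$ in probability on the new block. So $\hat H(\sup I+1/(2L))\ge1/(2L)$, and hence $\hat K\succeq c\,\mathrm{Id}$, with probability tending to one.

The vector $\hat K(\tilde a-a^\circ)$ is the spline part of the block average of $\xi(\tilde b,a^\circ)$. Its conditional mean has norm at most $C|\tilde b-\beta|$, by Lemma 2 and (2.8). Its conditional covariance has trace at most $Cp_*/n_1$, by (2.9). This proves the first bound.

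For the second we use the following inequality from [18]. If $Z$ is a sum of independent centered $d\times d$ matrices $Z_i$, then
$$(E\|Z\|^2)^{1/2}\le C\{\log(2d)(\|EZZ^T\|\vee\|EZ^TZ\|)\}^{1/2}+C\log(2d)(E\max_i\|Z_i\|^2)^{1/2}.$$
Summing (2.9) over an orthonormal basis bounds both $\|E\xi'\xi'^T\|$ and $\|E\xi'^T\xi'\|$ by $Cp_*\omega^2$. Also $(E\max_i|x_i|^4)^{1/2}\le Cp\log^2n$ by (A1). In view of (2.10), the block average of $\xi'(\tilde\theta)$ differs from $\Psi'(\tilde\theta)$ by at most
$$C\omega\sigma\log n+C\omega\sigma^2\log^4n=o(\rho)$$
in conditional root mean square. Finally, $\|\Psi'(\tilde\theta)-\Psi'(\theta^\circ)\|\le C\rho$ by (2.8). Lemma 4 completes the proof. $\square$

Condition on $(\tilde\theta,M)$, and consider the polynomial map
$$\Phi(\eta)=\eta-M\sum_{l=0}^m\frac1{l!}\Psi^{(l)}(\tilde\theta)[\eta,\dots,\eta]=\sum_{l=0}^mT_l[\eta,\dots,\eta].\tag{3.2}$$
Here $T_1=\mathrm{Id}-M\Psi'(\tilde\theta)$, and $T_l=-M\Psi^{(l)}(\tilde\theta)/l!$ for $l\ne1$. Replacing $\Psi$ by a block average of $\xi$ gives unbiased estimates $\hat T_l$. Define $\hat\eta_0=0$ and
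$$\hat\eta_{j+1}=\sum_{l=0}^m\hat T_l[\hat\eta_j^{(1)},\dots,\hat\eta_j^{(l)}]\qquad(0\le j<m).\tag{3.3}$$
The $\hat\eta_j^{(i)}$ are independent copies of $\hat\eta_j$, computed from disjoint data, and the $\hat T_l$ come from a further block.

The $m$ copies of $\hat\eta_{m-1}$ require at most $m^m$ blocks. At the last step we compute the $\hat T_l$ from all of the remaining $n_2=n-O(n_1)$ observations. Let $\hat\beta$ consist of the first $p$ coordinates of $\tilde\theta+\hat\eta_m$. Let $\hat s_v^2$ be the average of $\{(v,0)^TM\xi_i(\tilde\theta)\}^2$ over these $n_2$ observations.

The procedure does not use $s$ or $r$. For fixed $\nu$ it takes polynomially many arithmetic operations, although the constants grow rapidly as $\nu\to0$.

**THEOREM 1.** *Let $s\ge1$, $r\ge0$, $0<\nu<1/12$ and $p\le n^{1-4\nu}$. Uniformly over such $p$, over $\mathcal P$, over the $L$-admissible triples and over unit vectors $v$,*
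$$v^T(\hat\beta-\beta)=-\frac1n\sum_{i=1}^nv^TA^{-1}\psi_i+O_P\big(n^{k\nu}(p/n)^{k/2}\big)+o_P(n^{-1/2}),\tag{3.4}$$
*and $\hat s_v^2=v^TA^{-1}\Gamma A^{-1}v+o_P(1)$.*

**Proof.** Condition on preliminary estimates satisfying (3.1). Then $\|T_1\|\le C\rho$, and $\|T_l\|\le C\omega^{l-1}$ for $l\ge2$. Thus $\Phi$ has Lipschitz constant $O(\rho)$ on any ball of radius $O(\sigma_1)$ about the origin.

Put $\eta^\circ=\theta^\circ-\tilde\theta$. Taylor's formula, (2.7) and (2.8) give
$$|\Phi(\eta^\circ)-\eta^\circ|\le C(\omega^{-k}+\rho^m\sigma_1)=o(\sigma_1),$$
where we used $\omega^{-k}\le\omega^{-2}\le\sigma$. Let $\eta_0=0$ and $\eta_{j+1}=\Phi(\eta_j)$. By induction, $|\eta_j|\le C\sigma_1$ and
$$|\eta_m-\eta^\circ|\le C(\omega^{-k}+\rho^m\sigma_1)\le C(\omega^{-k}+n^{-1}).\tag{3.5}$$

Independence and multilinearity in (3.3) show that $E\hat\eta_j=\eta_j$. We prove by induction that
$$\operatorname{Cov}(\hat\eta_j)\preceq Cn_1^{-1}\mathrm{Id}\qquad(j\le m).\tag{3.6}$$
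If (3.6) holds for $j$, then $E|\hat\eta_j|^2\le|\eta_j|^2+Cp_*/n_1\le C\sigma_1^2$. Fix a unit vector $\zeta$, and consider the inner product of $\zeta$ with the term of order $l\ge1$ in (3.3).

By (2.9), its conditional variance given the copies has expectation at most $C(\omega\sigma_1)^{2l}/n_1$. Its conditional mean is $\zeta^TT_l[\hat\eta_j^{(1)},\dots,\hat\eta_j^{(l)}]$. By the Efron–Stein inequality and (3.6), the variance of this mean is at most $C\|T_l\|^2\sigma_1^{2(l-1)}/n_1$. Consequently,
$$\operatorname{Var}\big(\zeta^T\hat T_l[\hat\eta_j^{(1)},\dots,\hat\eta_j^{(l)}]\big)\le C\rho^2/n_1\qquad(1\le l\le m).\tag{3.7}$$
The term $l=0$ has variance at most $C/n_1$. This completes the induction.

Since $\rho^2/n_1=o(1/n)$, (3.5) and (3.7) yield
$$v^T(\hat\beta-\beta)=-\frac1{n_2}\sum_i(v,0)^TM\{\xi_i(\tilde\theta)-\Psi(\tilde\theta)\}+O(\omega^{-k})+o_P(n^{-1/2}),\tag{3.8}$$
where the sum is over the last $n_2$ observations. Combining (3.1), (2.11) and (2.9) for $l=0,1$, we get
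$$E\{(v,0)^TM\xi(\tilde\theta)-v^TA^{-1}\psi\}^2\le C(\rho^2+\omega^{-1})\to0.\tag{3.9}$$
So the centered summands in (3.8) may be replaced by $v^TA^{-1}\psi_i$. As $n_2/n\to1$, the average may then be taken over the whole sample.

If $p\ge n^{1/3}$, then $\omega^{-k}=n^{k\nu}(p/n)^{k/2}$. Otherwise $\omega^{-k}\le n^{-2/3+2\nu}=o(n^{-1/2})$. This proves (3.4). The assertion about $\hat s_v^2$ follows from (3.9), because $v^TA^{-1}\psi$ has bounded fourth moment. $\square$

## 4. APPLICATIONS TO EFFICIENT ESTIMATION

Suppose that
$$p\le n^\alpha,\qquad\alpha<\frac{s+r}{s+r+1}.\tag{4.1}$$
For sufficiently small $\nu$, both remainders in (3.4) are $o_P(n^{-1/2})$. The weight of Lemma 1 has $\Gamma\succeq\int_0^1W^2\lambda V\,du\succeq c\,\mathrm{Id}$. With this weight, $\sqrt n\,v^T(\hat\beta-\beta)/\hat s_v$ is therefore asymptotically standard normal, uniformly over $\mathcal P$. By estimating the weight we can also reach the variance bound given by (1.4).

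**THEOREM 2.** *Let $s>1$ and $r\ge0$, and assume (4.1). There is an estimator $\hat\beta$ with the following property. Take any sequence of models in $\mathcal P_p(s,r,B)$ having a common error density with finite Fisher information, and any sequence of unit vectors $v$. Then*
$$\frac{\sqrt n\,v^T(\hat\beta-\beta)}{(v^TJ^{-1}v)^{1/2}}\ \xrightarrow{d}\ N(0,1).\tag{4.2}$$
*The denominator may be replaced by the corresponding $\hat s_v$.*

**Proof.** The measure $\mu(du)=(\lambda'/\lambda)^2f\,du$ has total mass equal to the Fisher information of $f$ [5]. By (A1) and the Cauchy–Schwarz inequality,
$$\lambda\|V\|\le Cf\,(H/S)^{1/2}\le Cf.\tag{4.3}$$
Hence $\|J\|$ is bounded. For the weight in Lemma 1 we have $(v^TAv)^2\le(v^T\Gamma v)(v^TJv)$, so that $J\succeq c\,\mathrm{Id}$.

Fix $\nu$ as above and, for the moment, a large integer $j$. Compute $\tilde b$. Let $\tau$ be the minimum of $j$ and the empirical $(1-1/j)$-quantile of the residuals $e_i(\tilde b)$ in a new block. These residuals differ from the $e_i$ by $o_P(1)$ uniformly in $i$. So, with probability tending to one,
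$$H(\tau-1/j)\ge\frac1{2j},\qquad\text{and either }\tau=j\text{ or }H(\tau+1/j)\le\frac2j.\tag{4.4}$$
In particular $\tau\ge1$, since $H(2)\ge c$.

Take $I=[-j,\tau-2/j]$ and a smooth $\chi$ supported in $I$ and equal to one on $[-j+1,\tau-3/j]$, with derivatives bounded in terms of $j$. Put $I'=[-j+2,\tau-5/j]$. Compute $\tilde a$ for this window on a further block. Lemma 5, (2.2) and (2.7) give
$$\|N_{\tilde a}-\chi\lambda\|_\infty+\|(N_{\tilde a}-\chi\lambda)'\|_2=O_P(\rho+\omega^{1-s})=o_P(1).$$

Let $\hat W$ be the convolution of $1_{I'}N_{\tilde a}'/(|N_{\tilde a}|+1/j)$ with a smooth probability kernel supported in $[-h_j,h_j]$, where $h_j\le1/j$. Define
$$W_j=1_{I'}\,\lambda'/(\lambda+1/j).$$
Since $s>1$, the function $W_j$ is bounded and Hölder continuous on $I'$, with constants depending only on $j,s,B$. We may therefore choose $h_j$, in terms of these quantities alone, so that
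$$\|\hat W-W_j\|_2\le1/j\tag{4.5}$$
with probability tending to one. With the same probability, $(I,\chi,\hat W)$ satisfies the first three admissibility conditions for a constant $L_j\ge j$. All these statements are uniform over $\mathcal P$.

On the event that (4.4) and (4.5) hold, (4.3) shows that $\int(\hat W-\lambda'/\lambda)^2\lambda\|V\|\,du$ is at most a constant, independent of $j$, times
$$\frac1{j^2}+\int\frac{d\mu}{(1+j\lambda)^2}+\mu\{|u|\ge j-2\}+\sup_u\mu\Big[u-\frac5j,u+\frac5j\Big]+\int\Big(1\wedge\frac2{jS}\Big)^{1/2}d\mu.\tag{4.6}$$
The first two terms bound the errors from (4.5) and from the denominator of $W_j$. The last three cover the complement of $I'$. Since $\mu$ is finite and absolutely continuous, (4.6) tends to zero as $j\to\infty$.

By the Cauchy–Schwarz inequality, the matrices (1.3) for $\hat W$ thus satisfy $\|A-J\|+\|\Gamma-J\|\to0$ as $j\to\infty$ on this event. In particular, the last admissibility condition holds for large $j$.

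Apply the procedure of Section 3, with this triple, to the unused observations. By uniformity, there are sample sizes $n(j)\uparrow\infty$, depending only on $s,r,B,\alpha$, such that for $n\ge n(j)$:

- the event in (4.4) and (4.5), together with the first three admissibility conditions, has probability at least $1-1/j$;
- for every $L_j$-admissible triple, the remainder in (3.4) is at most $j^{-1}n^{-1/2}$ and the error of $\hat s_v^2$ is at most $1/j$, with probability at least $1-1/j$;
- for every such triple, $E(v^TA^{-1}\psi)^4\le n/j$.

At sample size $n$, use the largest $j$ with $n(j)\le n$. Lyapunov's theorem, applied conditionally on the estimated triple, now gives (4.2) and its studentized form. $\square$

## 5. LOWER BOUNDS AND THE MINIMAX RATE

We now show that oscillations in the censoring distribution can combine with oscillations in the error density to cancel a treatment effect. The unknown nuisance coefficients conceal both oscillations. The symbols $\sigma$, $\omega$, $a$, $\gamma$ and $\eta$ are redefined in this section.

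**THEOREM 3.** *Let $s,r\ge1$, let $B$ exceed a constant $B_0(s,r)$, and let $\sqrt n\le p\le n$. Put*
$$\Delta=\tfrac14(p/n)^{k/2}(\log n)^{-2k-2}.$$
*For large $n$ there are two priors on $\mathcal P$, with $\beta_1=0$ under the first and $\beta_1=\Delta$ under the second, such that the total variation distance between the resulting laws of the sample tends to zero uniformly in $p$. All models in the two priors have the same covariate law and the same error law.*

**Proof.** Put
$$\sigma=(p/n)^{1/2},\qquad\omega=\sigma^{-1}\log^2n,\qquad a=\omega^{-s},\qquad T=2\log n.$$
Then $\Delta=\omega^{-k}T^{-2}$. Let $\ell(u)=(1+e^{-u})^{-1}$, $S_0=1-\ell$ and $f_0=\ell S_0$. Define the error law by
$$S(u)=S_0(u)\{1-(a/\omega)\ell(u)\sin\omega u\},$$
so that
$$f(u)=f_0(u)\{1+a\cos\omega u+(a/\omega)(1-2\ell(u))\sin\omega u\}.\tag{5.1}$$
Let $G_0$ be the standard Cauchy survival function, and put
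$$G_1(u)=G_0(u)\frac{S_0(u)}{S_0(u-\Delta)}\{1+\eta(u)\cos\omega(u-\Delta)\},\qquad\eta(u)=\frac{2(e^\Delta-1)}aS_0(u)\ell(u+T).\tag{5.2}$$
We have
$$\frac{S_0(u)}{S_0(u-\Delta)}=1-(1-e^{-\Delta})\ell(u),\qquad\frac\Delta a=\frac{\omega^{-r-1}}{T^2},\qquad S_0(u)\ell(u+T)\le\frac{CT^2}{1+u^2}.$$
It follows that the functions $g_j=-G_j'$ satisfy $g_1/g_0=1+O(\omega^{-r})$ uniformly. Also $G_1(-\infty)=1$ and $G_1(\infty)=0$. Thus $G_1$ is a survival function. Moreover, $\|f\|_{(s)}$ and $\|G_j\|_{(r+1)}$ are bounded.

Let $x=(D,x_*)$, where $D$ is Bernoulli$(1/2)$ and $x_*$ is an independent standard normal vector in $\mathbb R^{p-1}$. Under both priors, $\gamma$ is uniform on the ball of radius $\sigma$ in $\mathbb R^{p-1}$.

- Under the first prior, $\beta=(0,\gamma)$, and given $x$ the variable $t-\gamma^Tx_*$ has survival function $G_0$.
- Under the second prior, $\beta=(\Delta,\gamma)$, and given $x$ the variable $t-\gamma^Tx_*$ has survival function $G_D$.

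In all cases $G(u|x)$ is $G_0(u)$ or $G_1(u+\Delta)$. Hence (A1)–(A4) hold for $B\ge B_0(s,r)$.

The subdensities of $(z-\gamma^Tx_*,\delta)$ are
$$q_{j1}(u)=f(u-j\Delta)G_j(u),\qquad q_{j0}(u)=S(u-j\Delta)g_j(u),$$
with $j=0$ under the first prior and $j=D$ under the second. Put $q_1^*=f_0G_0$ and $q_0^*=S_0g_0$. These functions have bounded logarithmic derivatives. Since $s,r\ge1$,
$$q_{j\delta}/q_\delta^*=1+O(1/\omega)=1+O(\sigma)\quad\text{uniformly}.\tag{5.3}$$

We first show that $q_{1\delta}-q_{0\delta}$ is almost purely oscillatory. The survival function of $z-\gamma^Tx_*$ for $j=1$ is
$$S_0(u)G_0(u)\{1-(a/\omega)\ell(u-\Delta)\sin\omega(u-\Delta)\}\{1+\eta(u)\cos\omega(u-\Delta)\}.$$
When the trigonometric products are expanded, the nonoscillating term is $S_0G_0$. The same is true for $j=0$.

The nonoscillating term of $q_{01}$ is $S_0G_0\ell$. That of $q_{11}$ is $S_0(u)G_0(u)\ell(u-\Delta)\{1+a\eta(u)/2\}$. By the identity
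$$\ell(u-\Delta)\{1+(e^\Delta-1)S_0(u)\}=\ell(u),$$
their difference is at most $Cf_0(u)S_0(u+T)$ in absolute value.

Now $q_{j0}+q_{j1}$ is minus the derivative of the survival function. So for $\delta=0,1$,
$$q_{1\delta}-q_{0\delta}=R_\delta+Q_\delta,\qquad\|R_\delta\|_1\le CTe^{-T},\qquad Q_\delta(u)=\sum_{l=\pm1,\pm2}A_{\delta l}(u)e^{il\omega u}.\tag{5.4}$$
The amplitudes $A_{\delta l}$ are analytic on $|\operatorname{Im}u|\le1/2$. Each of their terms contains $S_0$ and one of $\ell(u)$, $\ell(u-\Delta)$, $\ell(u+T)$, or derivatives of these, with a bounded coefficient. Hence $|A_{\delta l}(u)|\le Ce^{T-|\operatorname{Re}u|}$ on the strip. Shifting the contour in the Fourier integral, we obtain
$$|Q_\delta(u)|\le Ce^{T-|u|},\qquad|\hat Q_\delta(\tau)|\le Ce^{T-\omega/4}\quad(|\tau|\le\omega/2).\tag{5.5}$$

Pass from the first mixture to the second by changing the conditional law of one observation at a time. It suffices to show that each change has total variation $o(1/n)$, uniformly. Let $\mathcal D$ denote the other $n-1$ observations, each drawn from its assigned law given $\gamma$. Let $\pi$ be the posterior of $\gamma$ given $\mathcal D$, and let $\gamma'$ be a fresh draw from $\pi$. We claim that, for some constant $\kappa>0$,
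$$P(|\gamma-\gamma'|\le\kappa\sigma)\le e^{-p}.\tag{5.6}$$

To prove this, use the reference law under which $(z,\delta)$ has subdensities $q_\delta^*$ and is independent of $x$. By (5.3), the likelihood ratio for one observation differs from 1 by at most $C(\sigma+|w|)e^{C|w|}$, where $w=\gamma^Tx_*$. Its second moment is thus at most $1+C\sigma^2$. The likelihood ratio of $\mathcal D$ therefore has second moment at most $e^{Cp}$, for every $\gamma$ in the ball.

If $\mathcal D$ is drawn from the reference law and $\gamma'$ is generated by the same kernel $\pi$, then $\gamma'$ is independent of $\gamma$. The event in (5.6) then has probability at most $\kappa^{p-1}$. By the Cauchy–Schwarz inequality, its actual probability is at most $(e^{Cp}\kappa^{p-1})^{1/2}$. This proves (5.6) for small $\kappa$.

The covariate $x_*$ of the changed observation is independent of $(\gamma,\mathcal D)$. By (5.4), the total variation of the change is at most
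$$CTe^{-T}+\sum_{\delta=0}^1E\int|Z_\delta(z)|\,dz,\qquad Z_\delta(z)=\int Q_\delta(z-\gamma^Tx_*)\,\pi(d\gamma).\tag{5.7}$$
By (5.5), the range $|z|>3T$ contributes $O(e^{-2T})$. The range $|z|\le3T$ contributes at most $(6T\,E\|Z_\delta\|_2^2)^{1/2}$.

Given $\mathcal D$, the vectors $\gamma$ and $\gamma'$ are independent with law $\pi$. Plancherel's identity and integration over $x_*$ give
$$E\|Z_\delta\|_2^2=\frac1{2\pi}\int|\hat Q_\delta(\tau)|^2\,E\exp(-\tau^2|\gamma-\gamma'|^2/2)\,d\tau.$$
Split the integral at $|\tau|=\omega/2$. By (5.5) and (5.6), it is at most
$$Ce^{2T}\{\omega e^{-\omega/2}+e^{-\kappa^2\sigma^2\omega^2/8}+e^{-p}\}.$$
This is smaller than every power of $1/n$, because $\omega\ge\sigma\omega=\log^2n$ and $p\ge\sqrt n$. Thus (5.7) is $O(n^{-2}\log n)$. Summing over the $n$ changes completes the proof. $\square$

Define the minimax error by
$$R_{n,p}=\inf\Big\{R:\ \sup_{P\in\mathcal P_p(s,r,B)}P(|\hat\beta_1-\beta_1|>R)\le\tfrac14\ \text{ for some estimator }\hat\beta_1\Big\}.$$

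**THEOREM 4.** *Let $s,r\ge1$, $k=s+r+1$ and $B\ge B_0(s,r)$. For every $\nu_0>0$ there are $c,C>0$ such that, for all large $n$ and all $1\le p\le n$,*
$$c\Big\{n^{-1/2}+\frac{(p/n)^{k/2}}{(\log n)^{2k+2}}\Big\}\le R_{n,p}\le C\big\{n^{-1/2}+n^{\nu_0}(p/n)^{k/2}\big\}.\tag{5.8}$$
*In particular, let $p=\lfloor n^\alpha\rfloor$ with $0\le\alpha\le1$. Then root-$n$ estimation, uniformly over $\mathcal P$, is possible if $\alpha<(s+r)/(s+r+1)$ and impossible if $\alpha>(s+r)/(s+r+1)$.*

**Proof.** Choose $0<\nu<1/12$ with $2k\nu\le\nu_0$. If $p\le n^{1-4\nu}$, the upper bound follows from Lemma 1 and Theorem 1. Otherwise $n^{\nu_0}(p/n)^{k/2}\ge1$, and the estimator 0 suffices.

For the lower bound $cn^{-1/2}$, take the covariates of Theorem 3, logistic errors and independent Cauchy censoring. Compare $\beta=0$ with $\beta=(c_1n^{-1/2},0,\dots,0)$. The chi-square divergence per observation is $O(c_1^2/n)$. For small $c_1$, the two sample laws have total variation distance below $1/4$. Hence $R_{n,p}\ge c_1n^{-1/2}/2$.

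If $p<\sqrt n$, this term dominates the other term in (5.8). If $p\ge\sqrt n$, an estimator whose error is less than $\Delta/2$ with probability at least $3/4$ under every model would distinguish the two mixtures of Theorem 3. Hence $R_{n,p}\ge\Delta/2$ for large $n$. $\square$

For $0\le r<1$, the upper bound in (5.8) still holds with $k=s+r+1$. The construction of Theorem 3 gives the lower bound only with $k=s+2$. Thus, when no smoothness of the censoring is assumed, our results place the critical exponent between $s/(s+1)$ and $(s+1)/(s+2)$, but do not determine it.
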